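# Two Sharp Thresholds for Power Weighting in Nearest Neighbor Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when choosing the $k$ nearest neighbors in a power weighted shortest path metric changes spectral clustering. The data are $n$ samples from a smooth density on a $d$-dimensional manifold, and the power $p$ may grow up to order $\log k/\log\log n$. If $p\ll(n/k)^{1/d}$, the graph Laplacian has exactly the same spectral limit as for Euclidean neighbors. In particular, no fixed power has any effect in the limit. At $p\asymp(n/k)^{1/d}$ a new, anisotropic operator appears, and it can cluster worse than the Euclidean one. A second sharp transition occurs at $p\asymp(n/k)^{2/d}$, with an extra logarithm when $d=2$. There the graph condenses onto the modes of the density, and its leading eigenvectors recover their basins of attraction.

## 1 Introduction

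Spectral clustering begins with a graph on the data, most often a $k$ nearest neighbors ($k$-NN) graph. McKenzie and Damelin [1] proposed to choose the neighbors in a *power weighted shortest path metric* ($p$-wspm), which makes travel through dense regions cheap. They gave a fast algorithm for building this graph, observed higher accuracy than with Euclidean neighbors, and asked how $p$ should be chosen.

The theory developed since then describes the metric itself, and graphs that join all points within a fixed $p$-wspm radius. For those graphs every $p$ gives a different limit [6]. A $k$-NN graph, however, retains only the *ranks* of the distances from each point. To leading order, power weighting multiplies all distances near a point by one common factor, and this does not change their ranks. So the existing theory does not say what $p$ does in the algorithm of [1], or whether it does anything.

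In this article we answer that question. Our contributions are:

1. We prove that if $p\ll p_1:=(n/k)^{1/d}$, the eigenvalues and eigenvectors of the $p$-wspm $k$-NN graph have the same limits as those of the Euclidean $k$-NN graph. This covers every fixed $p$, for all $k$ from a power of $\log n$ up to $o(n)$ (Corollary 4.4).

2. We show that $p_1$ is sharp, by identifying the limit when $p/p_1$ tends to a positive constant (Theorem 4.3). It is an explicit anisotropic diffusion.

3. We find a second sharp threshold,
$$
p_2:=(n/k)^{2/d}\quad(d\ge3),\qquad p_2:=(n/k)\log(n/k)\quad(d=2).
$$
Above it, almost all neighbors of a typical point lie among the $k$ or so points of highest density in its basin of attraction. Below it, almost none do (Theorem 5.4).

4. We prove that accuracy is not monotone in $p$. For one density and one choice of $k$, increasing $p$ takes the limiting accuracy from at least 99% to at most 51%, and then to 100% (Theorem 6.1).

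After fixing notation and reviewing earlier work in §2, we prove in §3 an approximation of the $p$-wspm that is uniform in $p$. The two thresholds are treated in §4 and §5, and the example is in §6.

## 2 Definitions and Notation

We write $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$ do not depend on $n,k,p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. All limits in the theorems hold almost surely as $n\to\infty$.

### 2.1 Data Model

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. Its geodesic distance is $\operatorname{dist}$, with balls $B(x,\rho)$. Let $f$ be a smooth positive probability density on $\mathcal M$, and put $\nu=f\,d\mathrm{vol}$ and $\varphi=\log f$. The data set $\mathcal X$ consists of $n$ independent samples from $\nu$.

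Both $k$ and $p$ may depend on $n$. Throughout we assume
$$
k/n\to0,\qquad p\ge p_0>1,\qquad p\log\log n\le c_0\log k, \tag{H}
$$
where $p_0$ is fixed and $c_0>0$ is a small constant depending only on $d$. We abbreviate
$$
\varepsilon=k/n,\qquad r=\varepsilon^{1/d},\qquad q=(p-1)/d .
$$

### 2.2 Power Weighted Nearest Neighbor Graphs

Let $T(x,y)$ be the minimum of $\sum_i\|x_{i+1}-x_i\|^p$ over paths from $x$ to $y$ through $\mathcal X$. The $p$-wspm is $T^{1/p}$. The continuum counterpart of $T$ is
$$
\mathcal D(x,y)=\inf_\gamma\int_\gamma e^{-q\varphi}\,ds ,
$$
where $\gamma$ ranges over curves in $\mathcal M$ from $x$ to $y$.

Let $\mathcal N_k(x)$ be the $k$ data points closest to $x$ in the $p$-wspm, including $x$, with ties broken arbitrarily. The graph $G$ has adjacency matrix $A_{xy}=1$ if $y\in\mathcal N_k(x)$ or $x\in\mathcal N_k(y)$, and $A_{xy}=0$ otherwise. Its Laplacian is $I-\mathrm{Deg}^{-1}A$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. Its eigenvectors are taken orthogonal for the degree-weighted inner product, with equal norms and with the first one constant. Gaussian edge weights are discussed in Remark 4.5.

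### 2.3 Prior Work

For fixed $p$, convergence of the rescaled $T$ to $\mathcal D$ is due to Howard and Newman [2] in the homogeneous case, and to [3, 4] in general. García Trillos, Little, McKenzie and Murphy [6] prove local rates and spectral convergence for fixed-radius graphs, again with $p$ fixed. Theirs is the closest earlier result. Its limit depends on $p$, in contrast with Corollary 4.4. Little, McKenzie and Murphy [5] show that $\mathcal D$ is locally a multiple of the Euclidean distance, and point out that its balls can become nonlocal when $p/d$ is large. The choice of $p$ for $K$-medoids is studied in [7]. We know of no earlier continuum limit for $G$ with $p>1$.

For Euclidean $k$-NN graphs the limiting operator was identified in [8], and spectral convergence with rates is proved in [9]. Neuman [10] shows that shared nearest neighbor graphs have the same limit as $k$-NN graphs. Anisotropic kernels and the operators they produce are studied in [11]. For basins of attraction as a goal of clustering, see [12].

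Several of our tools are borrowed. Truncating the cost of long legs is an idea from [2], and the concentration argument is of the kind introduced by Talagrand [13]. The variational approach to graph spectra follows [16].

## 3 Approximating $p$-wspm's Uniformly in $p$

Put $L=\log n$ and $h=k^{1/(2d)}$. In this section $\Lambda$ denotes $L^{Cp}$, where the absolute constant $C$ increases finitely many times. We choose $c_0$ so small that always $\Lambda\le h^{1/100}$.

**Lemma 3.1.** *Let $T_P$ be the path cost through a unit intensity Poisson process $P$ on $\mathbb R^d$, and fix $K\ge1$. There is a deterministic $\mu\in[\Lambda^{-1},\Lambda]$ such that w.o.p., for all $u,v\in B(0,Kh)$,*
$$
\big|T_P(u,v)-\mu\|u-v\|\big|\le\Lambda\sqrt h ,
$$
*and the optimal paths stay in $B(0,4Kh)$.*

*Proof.* Let $H=10Kh$ and consider endpoints in $B(0,2H)$. Let $\mathcal G$ be the event that, among balls centered in $B(0,h^2)$, those of radius $2$ contain at most $L^2$ points and those of radius $L/4$ contain at least one. Since $d\ge2$, it holds w.o.p.

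Choose $C_1$ with $C_1^{p_0-1}>3$ and $C_1\geq 3$. Let $\tilde T$ be the path cost when a leg of length $s$ costs
$$
w(s)=\min\{s^p,(C_1L)^{p-1}s\}.
$$
Then $\tilde T\le\Lambda h$, and $\tilde T$ is $\Lambda$-Lipschitz in its endpoints.

Assume $\mathcal G$. Cut a self-avoiding path into pieces, each ending when it first leaves the unit ball around its start. Every complete piece has a leg of length at least $1/(L^2+2)$. Its cost is therefore at least $\Lambda^{-1}$ times its diameter, and that diameter is at least $1$. Hence an optimal path has diameter at most $\Lambda h$, and its vertices lie in at most $\Lambda h$ unit lattice cubes. A leg of length $s\ge C_1L$ could be replaced by at most $3s/L$ legs of length at most $L$, at smaller cost. So there is no such leg, and $\tilde T=T_P$.

We have $w(a+b+\sqrt d)\le w(a)+w(b)+\Lambda$. Thus deleting the vertices of a path from its first to its last visit to a unit cube raises the cost by at most $\Lambda$. It follows that, starting from a configuration in $\mathcal G$, one can raise $\tilde T$ by $t$ only by changing at least $t/\Lambda$ of the $\Lambda h$ cubes used by its optimal path. Talagrand's convex distance inequality [13, Theorem 4.1.1], applied to the independent contents of the cubes, gives
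$$
\mathbb P[\mathcal G,\ \tilde T\le a]\;\mathbb P[\mathcal G,\ \tilde T\ge a+t]\le\exp\big(-t^2/(\Lambda h)\big).
$$
The median of $\tilde T(u,v)$ is a $\Lambda$-Lipschitz function $\zeta(\|u-v\|)$. A union bound over a unit net shows that w.o.p. $|\tilde T(u,v)-\zeta(\|u-v\|)|\le\Lambda\sqrt h$ for all $u,v\in B(0,2H)$.

We claim that
$$
|\zeta(s+t)-\zeta(s)-\zeta(t)|\le\Lambda\sqrt h\qquad(s,t\ge0,\ s+t\le H).
$$
For the upper bound on $\zeta(s+t)$, concatenate two optimal paths and delete their common endpoint. For the lower bound, take an optimal path between points at distance $s+t$. It has non-overlapping initial and final portions that span distances $s-O(L)$ and $t-O(L)$.

Put $\mu=\zeta(H)/H$, which lies in $[\Lambda^{-1},\Lambda]$. Let $\psi(s)=\zeta(s)-\mu s$ and $S=\sup_{[0,H]}|\psi|$. By the claim, $|\psi(s)|\le(S+\Lambda\sqrt h)/2$ for $s\le H/2$, and $|\psi(s)|\le|\psi(H-s)|+\Lambda\sqrt h$ for $s\ge H/2$. Hence $S\le3\Lambda\sqrt h$.

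Finally, a path from $B(0,Kh)$ to the outside of $B(0,4Kh)$ costs at least $3K\mu h-\Lambda\sqrt h$. This exceeds $T_P(u,v)$. ∎

**Theorem 3.2.** *There is a deterministic $\mu=\mu(n,k,p)>0$ such that w.o.p., for all $x,y\in\mathcal X$,*
$$
\big|\mu^{-1}n^{q}\,T(x,y)-\mathcal D(x,y)\big|\le k^{-1/(6d)}\big(r+\operatorname{dist}(x,y)\big).
$$

*Proof.* We may use a Poisson sample, since conditioning on its size multiplies failure probabilities by $O(\sqrt n)$. Dilate $\mathcal M$ by $N=n^{1/d}$, so that the intensity is $f$. Until the last line, all distances are dilated. W.o.p. every ball of radius $L/4$ in $\mathcal M$ contains a data point. As in Lemma 3.1, optimal paths then have legs of length $O(L)$.

Around each $z\in\mathcal M$ there is a chart $\Phi$ on $B(0,4Kh)$ that carries Lebesgue measure to the intensity measure and satisfies
$$
\|\Phi u-\Phi v\|=f(z)^{-1/d}\|u-v\|\,\big(1+O(h/N)\big).
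$$
To construct it, rescale normal coordinates and replace the last coordinate by the integral of the density along it.

Choose $K$ so that $\Phi(B(0,Kh))$ contains $B(z,3h)$. For $x,y$ in this ball,
$$
\mathcal D(x,y)=f(z)^{-q}\operatorname{dist}(x,y)\big(1+O(ph/N)\big).
$$
Since $h^2\le N$, Lemma 3.1 shows that the cheapest path from $x$ to $y$ within the chart costs $\mu\mathcal D(x,y)+O(\Lambda\sqrt h)$. This holds w.o.p. for all $z$ in a unit net.

For general $x,y$, cut a $\mathcal D$-geodesic into pieces of length at most $h$, and move the cut points to nearby data points. There are at most $\Lambda(1+\operatorname{dist}(x,y)/h)$ pieces, so
$$
T(x,y)\le\mu\mathcal D(x,y)+\Lambda\sqrt h\,\big(1+\operatorname{dist}(x,y)/h\big).
$$
Conversely, cut an optimal path each time it has moved a distance $h$. Every complete piece costs at least $h/\Lambda$, so the number of pieces obeys a bound of the same form. The local estimate and the triangle inequality for $\mathcal D$ give the matching lower bound. Undoing the dilation, and using $h/N\le r$, proves the theorem. ∎

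We now transfer the graph to $\mathcal M$. By [14, Theorem 2], with probability $1-O(n^{-2})$ there is a map $\Psi:\mathcal M\to\mathcal X$ whose fibers have $\nu$-measure $1/n$ and which moves no point further than $Cn^{-1/d}\log n\le rk^{-1/(2d)}$. For $x,y\in\mathcal M$ define
$$
\mathcal N(x)=\Psi^{-1}\mathcal N_k(\Psi x),\qquad A(x,y)=A_{\Psi x,\Psi y},\qquad m_n(x)=\varepsilon^{-1}\!\int A(x,y)\,d\nu(y).
$$
Note that $m_n\ge1$. Put $\delta=k^{-1/(7d)}$. By (H), $\delta=o(e^{-Cq})$ for every fixed $C$. Theorem 3.2 gives the following.

**Corollary 3.3.** *Almost surely, for large $n$, we have $\nu(\mathcal N(x))=\varepsilon$ for all $x$. Moreover, whenever $y\in\mathcal N(x)$ and $y'\notin\mathcal N(x)$,*
$$
\mathcal D(x,y)\le\mathcal D(x,y')+\delta\big(r+\operatorname{dist}(x,y)+\operatorname{dist}(x,y')\big). \tag{1}
$$

The rest of the paper is deterministic. For $u\in L^2(\nu)$ put
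$$
E_n(u)=\frac1{2\varepsilon}\iint A(x,y)\big(u(x)-u(y)\big)^2d\nu\,d\nu,\qquad \|u\|_n^2=\int u^2m_n\,d\nu .
$$
Functions with mean zero on every fiber of $\Psi$ have $E_n(u)=\|u\|_n^2$. They are orthogonal, for both forms, to the functions that are constant on fibers. So the Laplacian eigenpairs of $G$ with eigenvalue below $1$ are exactly the eigenpairs of $E_n/\|\cdot\|_n^2$ with eigenvalue below $1$.

## 4 The First Threshold

### 4.1 The Limiting Neighborhoods

For $b\ge0$, let $d_b(z)$ be the distance from $0$ to $z=(z_1,z_\perp)\in\mathbb R\times\mathbb R^{d-1}$ for the length element $e^{-bz_1}\|dz\|$. For $b>0$, the substitution $\rho=e^{-bz_1}/b$ turns this metric into the cone metric $d\rho^2+\rho^2\|b\,dz_\perp\|^2$. Hence
$$
d_b(z)=b^{-1}\Big|1-e^{-bz_1+i\min(b\|z_\perp\|,\pi)}\Big| .
$$
The closed balls of radius less than $1/b$ are compact and lie in the cylinder $\|z_\perp\|<\pi/(2b)$. Their volumes increase continuously from $0$ to $\infty$.

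Let $K_b$ be the ball $\{d_b\le R\}$ of Lebesgue volume $1$, and let $S_b=K_b\cup(-K_b)$. Define the continuous positive functions
$$
m(b)=\operatorname{vol}(S_b),\qquad a_\parallel(b)=\frac12\int_{S_b}z_1^2\,dz,\qquad a_\perp(b)=\frac12\int_{S_b}z_2^2\,dz .
$$

**Lemma 4.1.** *We have $a_\parallel(0)=a_\perp(0)$, and $a_\parallel(b)>a_\perp(b)$ for small $b>0$. As $b\to\infty$, $a_\parallel(b)\to\infty$ and $a_\perp(b)\to0$.*

*Proof.* The set $K_0$ is a round ball, say of radius $R_0$. For small $b$ we have $d_b(z)=\|z\|(1-bz_1/2+O(b^2))$. So $S_b$ has radius $R_0(1+bR_0|\omega_1|/2+O(b^2))$ in the direction $\omega$, and
$$
a_\parallel-a_\perp=\frac{bR_0^{d+3}}8\int_{S^{d-1}}(|\omega_1|-|\omega_2|)(\omega_1^2-\omega_2^2)\,d\omega+O(b^2).
$$
The integral is positive. The limits as $b\to\infty$ hold because $S_b$ has volume between $1$ and $2$ and lies in a cylinder of radius $\pi/(2b)$. ∎

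For the rest of this section assume $qr\to\beta\in[0,\infty)$. Put
$$
b(x)=\beta f(x)^{-1/d}\|\nabla\varphi(x)\|,\qquad e(x)=\nabla\varphi(x)/\|\nabla\varphi(x)\| .
$$
Let $K(x)\subset T_x\mathcal M$ be the set $f(x)^{-1/d}K_{b(x)}$, with its first axis along $e(x)$. At critical points $b=0$, and the choice of $e$ does not matter.

**Lemma 4.2.** *Let $(x_n,z_n)\to(x,z)$ in $T\mathcal M$, with $z\notin\partial K(x)$. For large $n$, $\exp_{x_n}(rz_n)\in\mathcal N(x_n)$ if and only if $z\in K(x)$. Moreover, for large $n$, $B(x,cr)\subset\mathcal N(x)\subset B(x,Cr)$ for all $x$.*

*Proof.* Put $F_n(y)=r^{-1}f(x_n)^q\,\mathcal D(x_n,y)$. In the coordinates $y=\exp_{x_n}(rz)$, the length element defining $F_n$ converges locally uniformly to $e^{-\beta\nabla\varphi(x)\cdot z}\|dz\|$. Let $F$ be the distance from $0$ for this limit. Then $K(x)=\{F\le R\}$ is the $F$-ball of volume $1/f(x)$.

Choose $R'>R$ such that a slightly larger $F$-ball is still compact. Then $\min(F_n,R')\to\min(F,R')$ uniformly on compact sets, and $F_n\ge R'$ outside a fixed compact set in these coordinates. Since $\mathcal D\ge e^{-Cq}\operatorname{dist}$, inequality (1) becomes
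$$
F_n(y)\le F_n(y')+o(1)\big(1+F_n(y)+F_n(y')\big).
$$

Fix a small $\eta>0$. If $\mathcal N(x_n)$ contained a point with $F_n>R+\eta$, it would contain $\{F_n\le R+\eta/2\}$, whose measure exceeds $\varepsilon$. If it missed a point with $F_n<R-\eta$, it would lie in $\{F_n\le R-\eta/2\}$, whose measure is less than $\varepsilon$. Both are impossible. This proves the first claim, and the second follows by compactness of $\mathcal M$. ∎

### 4.2 Spectral Convergence

Define, with $b=b(x)$ and $e=e(x)$,
$$
\Delta_\beta u=-\frac1{m(b)f}\operatorname{div}\Big(f^{1-2/d}\big[a_\parallel(b)\,ee^\top+a_\perp(b)(I-ee^\top)\big]\nabla u\Big).
$$
This is a uniformly elliptic operator with continuous coefficients. It is self-adjoint on $L^2(m(b)\,d\nu)$, with quadratic form
$$
E(u)=\frac12\int_{\mathcal M}\int_{K(x)\cup-K(x)}\big(z\cdot\nabla u(x)\big)^2\,dz\;f(x)^2\,d\mathrm{vol}(x),\qquad u\in H^1(\mathcal M).
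$$

**Theorem 4.3.** *Suppose that $qr\to\beta\in[0,\infty)$. Then, for every $i$,*
$$
r^{-2}\lambda_i\to\lambda_i(\Delta_\beta).
$$
*The corresponding eigenvectors, composed with $\Psi$ and normalized in $\|\cdot\|_n$, are precompact in $L^2(\nu)$. Every limit is an eigenfunction of $\Delta_\beta$ for that eigenvalue. If $\beta>0$ and $f$ is not constant, then $\Delta_\beta$ is not a multiple of $\Delta_0$.*

*Proof.* Apply Lemma 4.2 at both ends of an edge. It shows that $A(x,\exp_xrz)$ converges almost everywhere to the indicator of $K(x)\cup-K(x)$. It also shows that $A(x,y)=1$ when $\operatorname{dist}(x,y)< cr$, and $A(x,y)=0$ when $\operatorname{dist}(x,y)> Cr$. Hence $m_n\to m(b)$ pointwise and boundedly. Writing $\nabla_ru(x,z)=(u(\exp_xrz)-u(x))/r$, we have
$$
r^{-2}E_n(u)=\frac{1+o(1)}2\int_{\mathcal M}\int_{\|z\|\le C}A(x,\exp_xrz)\,(\nabla_ru)^2\,dz\;f^2\,d\mathrm{vol}.
$$
For smooth $u$ this tends to $E(u)$. The min-max principle gives $\limsup r^{-2}\lambda_i\le\lambda_i(\Delta_\beta)$.

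Now suppose that $\|u_n\|_n$ and $r^{-2}E_n(u_n)$ are bounded. Then
$$
r^{-d-2}\iint_{\operatorname{dist}(x,y)< cr}\big(u_n(x)-u_n(y)\big)^2
$$
is bounded. By the Bourgain–Brezis–Mironescu–Ponce compactness theorem [15], applied in charts, an $L^2$-bounded sequence with this property has a subsequence converging in $L^2$ to some $u\in H^1$.

The geodesic flow preserves $dz\,d\mathrm{vol}$. Splitting each geodesic segment into boundedly many pieces shorter than $cr$ therefore shows that $\nabla_ru_n$ is bounded in $L^2(\{\|z\|\le C\})$. The same invariance lets us move the difference quotient onto a smooth test function. So $\nabla_ru_n$ converges weakly to $z\cdot\nabla u$. Weak convergence survives multiplication by indicators that converge almost everywhere. Lower semicontinuity of the norm then gives
$$
\liminf r^{-2}E_n(u_n)\ge E(u).
$$

Apply this to the first $i$ eigenvectors and their linear combinations. Their subsequential limits are orthonormal in $L^2(m(b)\,d\nu)$, so $\liminf r^{-2}\lambda_i\ge\lambda_i(\Delta_\beta)$. The $j$-th limit is orthogonal to the earlier ones and has energy at most $\lambda_j(\Delta_\beta)$. By induction on $j$, it is an eigenfunction.

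Finally, a nonconstant $f$ has points where its gradient is small but not zero. If $\beta>0$, Lemma 4.1 shows that $\Delta_\beta$ is anisotropic near such points, whereas $\Delta_0$ is isotropic. ∎

For $p=1$, Lemma 4.2 is immediate with $\beta=0$. The same proof then gives the known limit [8, 9] for Euclidean neighbors,
$$
\Delta_0u=-a_\perp(0)\,f^{-1}\operatorname{div}\big(f^{1-2/d}\nabla u\big).
$$

**Corollary 4.4.** *If $p/p_1\to0$, the $p$-wspm and Euclidean $k$-NN graphs have the same spectral limit, including its constant factor. Under (H), this is the case whenever $p$ is fixed. It is also the case for every admissible $p$ when $k\le n/(\log n)^d$.*

**Remark 4.5.** Most experiments in [1] give an edge the weight $\exp(-T(x,y)^{2/p}/s_xs_y)$, where $s_x$ is the $p$-wspm distance from $x$ to its $k'$-th neighbor. Suppose that $k'/k$ has a positive limit. By Theorem 3.2 and the proof of Lemma 4.2, these weights are bounded below. If $p$ converges, they converge to a fixed radial function of $f(x)^{1/d}z$. If $p\to\infty$, they converge to a constant. The proof of Theorem 4.3 then gives the same operator, up to a constant factor.

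## 5 The Second Threshold

In this section $f$ is a Morse function, with local maxima (*modes*) $x_1^*,\dots,x_\ell^*$. A *gradient line* is a solution of $dx/d\tau=\nabla\varphi(x)$. The *basin* $\Omega_j$ is the open set of points whose gradient line converges to $x_j^*$. The basins cover $\mathcal M$ up to a null set.

The *cap* $Q_j(\eta)$ is the component of $\{\varphi\ge\varphi(x_j^*)-\eta\}$ containing $x_j^*$. Fix $\eta_0$ so small that $\|\nabla\varphi\|^2\asymp\varphi(x_j^*)-\varphi$ on $Q_j(2\eta_0)$. As $\eta\to0$ we have $\nu(Q_j(\eta))\sim c_j\eta^{d/2}$. Let $Q_j=Q_j(\eta_j)$ be the cap of measure $\varepsilon$, so that $\eta_j\asymp r^2$.

Let $G^*$ be the graph that, for each $j$, joins every data point in $\Omega_j$ to every data point in $Q_j$. It has $(1+o(1))nk$ edges, and its components are the basins.

### 5.1 Neighborhoods Are Thin Tubes

In this subsection assume $qr\ge c$. Then $q\to\infty$, and the error in (1) is $o(e^{-Cq})$ for every $C$. This is negligible against every quantity with which we compare it. Put
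$$
g=\|\nabla\varphi\|,\qquad\kappa=\frac1{qg^2},\qquad\sigma=\frac1{qg+\sqrt q},\qquad U=\sigma e^{-q\varphi}.
$$
On a ball $B(z,C\sigma(z))$, both $\sigma$ and $e^{-q\varphi}$ vary by bounded factors. In particular, leaving $B(z,\sigma(z))$ from its center has $\mathcal D$-cost comparable to $U(z)$.

Fix a small constant $\alpha\in(0,1/8)$. Let $Z$ be the set of $x$ such that either $g(x)<q^{-\alpha}$, or the gradient line from $x$ has not reached $\bigcup_jQ_j(\eta_0)$ by time $\alpha\log q$.

**Lemma 5.1.** *$\nu(Z)\le Cq^{-c}$.*

*Proof.* The first condition defines a set of measure $O(q^{-\alpha d})$. For the second, fix small neighborhoods, with disjoint closures, of the critical points that are not modes. Consider a time interval of length at least $1$ in which a gradient line avoids the caps $Q_j(\eta_0)$. If the line does not stay in a single neighborhood, then $\varphi$ increases by a fixed amount. So there is a constant $J$ with the following property. For any fixed $K\ge2$ and large $q$, the line spends all of $[\tau,K\tau]$ in one neighborhood, for some $\tau=K^{-i}\alpha\log q$ with $1\le i\le J$.

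Points that remain in such a neighborhood for time $t$ lie within $Ce^{-ct}$ of its local stable manifold, which has positive codimension. The flow up to time $\tau$ changes volume by a factor of at most $e^{C\tau}$. So the starting points in question have volume at most $Ce^{C\tau-c(K-1)\tau}$. Take $K$ large. ∎

Consider a $\mathcal D$-geodesic with unit tangent $v$ and arclength $s$. We use two further clocks along it:
$$
dt=qg\,ds,\qquad d\tau=ds/g=\kappa\,dt .
$$
With dots for $t$-derivatives and $\mathrm{II}$ for the second fundamental form, the geodesic equation in $\mathbb R^D$ is
$$
\dot x=\frac v{qg},\qquad\dot v=-e+(v\cdot e)v+\frac{\mathrm{II}(v,v)}{qg}. \tag{2}
$$
If $\theta$ is the angle between $v$ and $e=\nabla\varphi/g$, then
$$
\dot\theta=\sin\theta+O(\kappa),\qquad q\dot\varphi=\cos\theta. \tag{3}
$$
Thus the uphill direction is unstable. This instability is what makes the neighborhoods thin.

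Fix $j$, and let $\eta\to0$ satisfy $q\eta\to\infty$ and $\nu(Q_j(\eta))>\varepsilon$. Let $x\in\Omega_j\setminus Z$ and $y\in\mathcal N(x)$, and take a minimizing geodesic from $x$ to $y$. Its *climb* is its initial part, up to the first time that $\theta\ge\pi/3$, or it meets $Q_j(\eta)$, or it reaches $y$.

**Lemma 5.2.** *If $\alpha$ is small enough, the following hold uniformly in $x$ and $y$.*

1. *For $\tau\le\alpha\log q$, the climb stays within $q^{-3/4}$ of the gradient line from $x$ at the same time $\tau$, and $g\ge q^{-C\alpha}$ on it. Afterwards it stays in $Q_j(2\eta_0)$.*
2. *If the climb ends in $Q_j(\eta)$, then $y\in Q_j(\eta+C/q)$. Otherwise $y\in B(z,C\sigma(z))$, where $z$ is the end of the climb.*

*Proof.* Along a gradient line $|d\log g/d\tau|\le C$. So $g\ge q^{-C\alpha}$ on the line from $x$ up to time $\alpha\log q$, and also within distance $q^{-1/2}$ of it. While the climb stays that close, (3) gives $\dot\theta\ge\theta/2-C\kappa$. Integrating,
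$$
\int\theta\,dt\le C(1+\tau),\qquad\text{hence}\qquad\int\theta\,ds\le q^{-1+C\alpha}.
$$
The climb satisfies $dx/d\tau=\nabla\varphi+O(g\theta)$. By Gronwall's inequality its deviation from the gradient line is at most $e^{C\tau}\int\theta\,ds\le q^{-3/4}$, so it does stay that close. If it lasts until time $\alpha\log q$, it is then in $Q_j(2\eta_0)$. It remains there because $\varphi$ increases. This proves part 1, and shows that $\kappa=o(1)$ on the climb outside $Q_j(\eta)$.

For part 2, note that along a gradient line
$$
\frac{dU}{ds}=-\big(1+O(\sqrt\kappa)\big)e^{-q\varphi}
$$
wherever $\kappa$ is small. So the $\mathcal D$-length of such an arc is at most twice the decrease of $U$ along it. The region around $x_j^*$ where $\kappa$ is not small has diameter $O(\sigma)$.

On $\partial Q_j(\eta)$, the function $U$ is comparable to $U_*:=e^{-q(\varphi(x_j^*)-\eta)}/(q\sqrt\eta)$. Following gradient lines therefore gives $\mathcal D(\cdot,x_j^*)\le CU_*$ on $Q_j(\eta)$. Suppose the end $z$ of the climb lies outside $Q_j(\eta)$. By part 1 and Gronwall's inequality, its gradient line has $\kappa=o(1)$ until it reaches $Q_j(\eta)$. Hence $\mathcal D(z,x_j^*)\le CU(z)$ and $U_*\le CU(z)$.

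Since $\nu(Q_j(\eta))>\varepsilon$, some point of $Q_j(\eta)$ is not in $\mathcal N(x)$. By (1),
$$
\mathcal D(z,y)=\mathcal D(x,y)-\mathcal D(x,z)\le\mathcal D(z,x_j^*)+CU_* .
$$

If $z\in Q_j(\eta)$, this is at most $CU_*$. For fixed $K\ge1$, leaving $Q_j(\eta+K/q)$ costs at least $ce^KU_*$. This proves the first claim.

Otherwise $\mathcal D(z,y)\le CU(z)$, and either $y=z$ or $\theta\ge\pi/3$ at $z$. In the second case, (3) shows that $\theta$ reaches $3\pi/4$ within a bounded $t$-time. It then stays at least $3\pi/4$ on any further bounded interval. On that interval the cost per unit time, $e^{-q\varphi}/(qg)$, grows exponentially. So the remaining length $CU(z)$ is used up within a bounded $t$-time, during which the geodesic moves a distance $O(\sigma(z))$. ∎

Define $V(q)=q^{-d/2}$ for $d\ge3$, and $V(q)=q^{-1}\log q$ for $d=2$.

**Lemma 5.3.** *For $x\in\Omega_j\setminus Z$, we have $\nu\big(\mathcal N(x)\setminus Q_j(\eta+C/q)\big)\le CV(q)$.*

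*Proof.* Let $(x(t),v(t))$ and $(\tilde x(t),\tilde v(t))$ be two climbs from the same point. Put
$$
X=qg(x(t))\,\|x(t)-\tilde x(t)\|,\qquad Y=\|v(t)-\tilde v(t)\| .
$$
For unit vectors $v,\tilde v$ we have the identity
$$
\big[(v\cdot e)v-(\tilde v\cdot e)\tilde v\big]\cdot(v-\tilde v)=\tfrac12(v\cdot e+\tilde v\cdot e)\,Y^2 .
$$
While $X\le9$, the values of $e$ and of $\log g$ at the two points differ by $O(\kappa X)$. Both angles are at most $\pi/3$, and $\kappa=o(1)$. So (2) gives
$$
\dot X\le Y+o(1)X,\qquad\dot Y\ge\tfrac12Y-o(1)(X+Y).
$$
Hence $W=4Y-X$ satisfies $\dot W\ge-o(1)|W|$. Since $X(0)=0$, we have $W(0)\ge0$, and so $W\ge0$ throughout. Thus $X\le4Y\le8$ for as long as both climbs last.

By (3), all climbs have duration $O(q)$. Choose one, $\gamma$, whose duration is within $1$ of the supremum. By the last paragraph and Lemma 5.2, the set in the statement is covered by the balls $B(z,C\sigma(z))$ with $z\in\gamma$. Its measure is therefore at most
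$$
Cq^{-d/2}+C\int_\gamma\sigma^{d-1}ds .
$$
The part of $\gamma$ with $\tau\le\alpha\log q$ contributes at most
$$
q^{1-d}\int g^{2-d}\,d\tau\le q^{1-d+C\alpha(d-2)}\log q\le CV(q).
$$
On the rest of $\gamma$, put $\rho=(\varphi(x_j^*)-\varphi)^{1/2}$. There $g\asymp\rho\ge q^{-1/2}$ and $ds\le C|d\rho|$. So this part contributes at most $C\int_{q^{-1/2}}^1(q\rho)^{1-d}d\rho\le CV(q)$. ∎

### 5.2 Condensation onto the Modes

Given $\ell$ vectors indexed by $\mathcal X$, use them as the columns of a matrix and normalize its rows, as in the spectral clustering algorithm used in [1]. We say that they *recover the basins* if there are orthonormal $o_1,\dots,o_\ell\in\mathbb R^\ell$, depending on $n$, such that all but $o(n)$ of the points in each $\Omega_j$ have a row within $o(1)$ of $o_j$.

**Theorem 5.4.** *Let $f$ be a Morse density with $\ell$ modes.*

1. *If $p/p_2\to0$, then $G$ and $G^*$ share only $o(nk)$ edges, and $\lambda_i\to0$ for every $i$.*
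2. *If $p/p_2\to\infty$, then $G$ and $G^*$ differ in only $o(nk)$ edges. The eigenvectors of $A$ for its $\ell$ largest eigenvalues recover the basins.*
3. *There is a constant $C_f$ such that if $p\ge(n/k)^{C_f}$, then $\lambda_\ell\to0$ and $\liminf\lambda_{\ell+1}\ge1$. The first $\ell$ Laplacian eigenvectors then recover the basins.*

*Proof.* When $q\to\infty$, the ratio $p/p_2$ tends to $0$ or to $\infty$ exactly when $\varepsilon/V(q)$ does.

*Part 1.* Suppose first that $qr\to0$. By §4, all edges have length $O(r)$ and $\lambda_i=O(r^2)$. Only $O(k^2)=o(nk)$ edges then touch the caps. Passing to subsequences, we may therefore assume $qr\ge c$.

Let $d\ge3$, so that $r\sqrt q\to0$. On $B(x_j^*,3q^{-1/2})$ the weight $e^{-q\varphi}$ varies by a bounded factor. Suppose that $y\in\mathcal N(x)$, that one of $x,y$ lies in $B(x_j^*,q^{-1/2})$, and that $\operatorname{dist}(x,y)\ge Kr$ for a constant $K$. The geodesic from $x$ to $y$ has a subarc of length $Kr$ in $B(x_j^*,2q^{-1/2})$. By (1), $\mathcal N(x)$ contains the ball of radius $cKr$ around the start of that subarc. Since $\nu(\mathcal N(x))=r^d$, this is impossible for large $K$.

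So every edge touching $B(x_j^*,q^{-1/2})$ has length $O(r)$, and again only $O(k^2)$ edges touch the caps. Rescale a fixed $i$-dimensional space of smooth functions so that it is supported in this ball. On that space $E_n(u)\le C_iqr^2\|u\|_n^2$. Hence $\lambda_i\to0$.

Let $d=2$, so that $q\varepsilon=o(\log q)$. Apply Lemma 5.2 with $\eta=q^{-1/2}$, to $x\notin Z$ and $y\in\mathcal N(x)$. If $z$ is on the climb and $y\notin B(z,\sigma(z))$, then (1) gives $B(z,c\sigma(z))\subset\mathcal N(x)$. The function $q\varphi$ increases along the climb at rate at least $1/2$, and it varies by $O(1)$ on each ball $B(z,\sigma(z))$. So these balls, taken at $t$-times a large constant apart, are disjoint, and at most one of them contains $y$. If the climb lasts for a $\tau$-time $\tau_0\le\alpha\log q$, then
$$
\varepsilon\ge c\int\sigma^2dt-\frac Cq\ge\frac{c\tau_0-C}q .
$$
Hence the climb ends by $\tau$-time $C(1+q\varepsilon)=o(\log q)$.

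On the climb we thus have $g\ge q^{-\alpha-o(1)}$, while $g\le Cq^{-1/4}$ on the caps $Q_j(q^{-1/2})$. By Lemma 5.2, $y$ lies outside these caps. So only $o(nk)$ edges touch the $Q_j$. Also, $y$ is within $q^{-1/2}$ of the gradient line from $x$ at a time $o(\log q)$. Flowing backwards, the gradient line through $y$ passes within $q^{-1/3}$ of $x$.

Now cut the curves $\partial Q_j(\eta_0)$ into finitely many open arcs, at least $i$ in total. The gradient lines through each arc form an open invariant set. These sets partition $\mathcal M$ up to a null set. For all $x$ outside a set of measure $o(1)$, $\mathcal N(x)$ lies in the same part as $x$. So $E_n=o(1)$ on the indicators of the parts, and $\lambda_i\to0$.

*Part 2.* Here $qr^2\to\infty$. Apply Lemma 5.3 with $\eta=\eta_j+1/q$. We have $\nu(Q_j(\eta_j+C/q))=(1+o(1))\varepsilon$ and $V(q)=o(\varepsilon)$. Since $\mathcal N(x)$ and $Q_j$ both have measure $\varepsilon$,
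$$
\nu\big(\mathcal N(x)\,\triangle\,Q_j\big)=o(\varepsilon)\quad\text{uniformly for }x\in\Omega_j\setminus Z. \tag{4}
$$
As $\nu(Z)\to0$ and $\Psi$ moves points by $o(r)$, the graphs $G$ and $G^*$ differ in $o(nk)$ edges. Their adjacency matrices therefore differ by $o(\sqrt{nk})$ in Frobenius norm.

Let $n_j=|\mathcal X\cap\Omega_j|$. The $j$-th block of $G^*$ has exactly one positive eigenvalue, equal to $(1+o(1))\sqrt{kn_j}$. Its unit eigenvector has the constant value $(1+o(1))/\sqrt{2n_j}$ on $\Omega_j\setminus Q_j$. By the Davis–Kahan theorem, the top $\ell$ eigenvectors of $A$ are within $o(1)$ of an orthogonal transformation of these $\ell$ vectors. Hence they recover the basins.

*Part 3.* Choose $C_f$ so large that $p/p_2\to\infty$ and, by Lemma 5.1, $\nu(Z)=o(\varepsilon)$. Put
$$
Q_j^\circ=\{y\in Q_j:\ m_n(y)\ge\nu(\Omega_j)/(2\varepsilon)\},\qquad R_j=\Omega_j\setminus(Z\cup Q_j^\circ).
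$$
By (4) and Fubini's theorem, $\nu(Q_j\setminus Q_j^\circ)=o(\varepsilon)$. Let $A^\circ$ be the indicator of the union of the sets $R_j\times Q_j^\circ$ and their transposes. Up to transposition, a pair $(x,y)$ at which $A\ne A^\circ$ is of one of three kinds:

- $x\in R_j$ and $y\in\mathcal N(x)\triangle Q_j^\circ$;
- $x\in Q_j^\circ$ and $y\in\mathcal N(x)$;
- $x\in Z$ and $y\in\mathcal N(x)$.

For the first two kinds, the section at $x$ has measure $o(\varepsilon m_n(x))$, and the section at $y$ has measure at most $C\varepsilon m_n(y)$. For the third kind, the sections have measure at most $\varepsilon m_n(x)$ and $o(\varepsilon m_n(y))$. The Cauchy–Schwarz inequality gives, uniformly in $u$,
$$
E_n(u)=\|u\|_n^2-\varepsilon^{-1}\iint A^\circ(x,y)u(x)u(y)\,d\nu\,d\nu+o(1)\|u\|_n^2 .
$$
The double integral vanishes when $u$ has mean zero on every $Q_j^\circ$. These are $\ell$ linear conditions, so $\lambda_{\ell+1}\ge1-o(1)$.

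By (4), $E_n(1_{\Omega_j})=o(1)$ for each $j$. So $\lambda_\ell\to0$. Because of the gap, the span of the first $\ell$ eigenvectors is within $o(1)$ of the span of these indicators in $\|\cdot\|_n$. Since $m_n\ge1$ and $\|1_{\Omega_j}\|_n\asymp1$, the eigenvectors recover the basins. ∎

## 6 Varying the Power Weighting

Power weighting is meant to make valleys of the density harder to cross. At the first threshold it can do the opposite. By Lemma 4.1, a large $\beta$ speeds up diffusion along the gradient, which is the direction across a valley. It also slows diffusion along an elongated cluster. The next example is a periodic analogue of the "Three Lines" data of [1], with two lines.

For a density with two modes, split the data by the sign of the second Laplacian eigenvector. The *accuracy* is the fraction of points on which this agrees with the basins, for the better of the two matchings.

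**Theorem 6.1.** *There are a Morse density with two modes on a flat two-dimensional torus, and a $\beta_0>0$, such that for $k=\lceil n/\log\log n\rceil$ the accuracy*

1. *is eventually at least 99% for Euclidean neighbors, and for every fixed $p$;*
2. *is eventually at most 51% for $p=1+2\beta_0(n/k)^{1/2}$;*
3. *tends to 100% for $p=(n/k)^{C_f}$.*

*Proof.* All these choices of $p>1$ satisfy (H). Embed $(\mathbb R/\tfrac12\mathbb Z)\times(\mathbb R/\mathbb Z)$ isometrically in $\mathbb R^4$, and let
$$
f\propto(1+a\cos4\pi x_2)(1+a'\cos4\pi x_1).
$$
For small $a,a'>0$ this is a Morse density with two modes. Up to null sets, its basins are the two strips on which $\cos2\pi x_2$ has constant sign. We first take $a'=0$.

The operator $\Delta_0$ is a constant multiple of $-f^{-1}(\partial_1^2+\partial_2^2)$. At $a=0$ its second eigenspace is spanned by $\cos2\pi x_2$ and $\sin2\pi x_2$. To first order in $a$, their eigenvalues are multiplied by $1-a/2$ and $1+a/2$ respectively. Fix $a$ so small that the second eigenvalue is simple, and the sign of its eigenfunction agrees with that of $\cos2\pi x_2$ on more than 99.5% of the mass.

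For $\Delta_\beta$ the coefficients depend only on $x_2$, so we may separate Fourier modes in $x_1$. A nonconstant eigenfunction $\psi(x_2)$ has a zero, and therefore
$$
\max\psi^2\le\int a_\parallel\,\psi'^2\,dx_2\int a_\parallel^{-1}\,dx_2 .
$$
By Lemma 4.1 and dominated convergence, the last integral tends to $0$ as $\beta\to\infty$. So the eigenvalues of all such eigenfunctions tend to infinity. On the other hand, the Rayleigh quotient of $\cos4\pi x_1$ stays bounded.

Hence, for a large $\beta_0$, the second eigenspace consists of the ground states of the first Fourier mode. These are the multiples of $\psi(x_2)\cos(4\pi x_1-\vartheta)$, with $\psi>0$ and $\vartheta$ arbitrary. The sign of such a function splits each basin exactly in half.

The coefficients of $\Delta_0$ and $\Delta_{\beta_0}$ depend continuously on $a'$ in the uniform norm. So for small $a'>0$, every normalized second eigenfunction is close in $L^2$ to one of those just described. Theorem 4.3 now gives parts 1 and 2. Part 3 follows from Theorem 5.4. ∎

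## 7 Conclusions and Future Directions

In the $k$-NN graph of [1], the size of $p$ must be measured against $n/k$. Power weighting has no effect on the spectral limit below $(n/k)^{1/d}$. It can be harmful at that scale, and above $p_2$ it turns the graph into a map of the basins of attraction. This does not conflict with the gains observed in [1]. For the synthetic data there, $n=1500$, $k=15$, and the noise fills $50$ dimensions, so $r\approx0.91$ is not small.

Two limitations remain. First, assumption (H) excludes bounded $k$, and it excludes very large powers, including the longest-leg path distance. Within (H) the two thresholds are reached only when $k>n/(\log n)^d$, and every sparser graph is in the Euclidean phase. For $p\gg\log k$ we expect near-critical percolation to enter the problem.

Second, $p_2$ is sharp for condensation of the graph, but we have proved a gap for the normalized Laplacian only when $p\ge(n/k)^{C_f}$. In between, we have not ruled out further small eigenvalues caused by the $o(n)$ points whose gradient lines pass close to a saddle.
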